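# Exponential Linear Programming Lower Bounds for Proportional Fairlet Decomposition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well linear programs can approximate fairlet decomposition with median cost. For two colors in ratio $1:m$, Mettanant, Supeesun, and Fakcharoenphol obtained an $m$-approximation from a min-cost flow. We prove that, for every fixed $m\ge2$, the factor $m$ is optimal among all linear relaxations of subexponential size whose constraints do not depend on the metric. A program of polynomial size attains $m$, while any constant ratio below $m$ requires $2^{\Omega(n)}$ inequalities on $n$ vertices. The bound is unconditional, and it holds for the metrics that correlation clustering produces from two disjoint cliques. For every fixed coprime ratio $p_1:p_2$ with $p_1<p_2$, we determine the best ratio of such relaxations up to a factor of about two in terms of Bézout coefficients. For the Minimum $m$-size Star Cover problem with fixed $m\ge 2$, we show that they achieve no constant ratio.

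**Keywords:** Fairness, Fairlet Decomposition, Extended Formulations, Lower Bounds

## 1. INTRODUCTION

A clustering of colored data is proportionally fair when each cluster contains the colors in the same proportions as the whole input. A standard way to find one is to partition the input into minimal fair sets, called fairlets, and then cluster the fairlets [2]. The quality of the result depends on how well the first step is solved.

This section recalls the known guarantees for that step, describes the class of methods that we study, and lists our results.

### 1.1 Fairlet decomposition

Ahmadian, Epasto, Kumar, and Mahdian [3] reduced fair correlation clustering to finding a fairlet decomposition of small median cost. Mettanant, Supeesun, and Fakcharoenphol [1] gave two algorithms for this problem when there are two colors in ratio $1:m$.

The first uses the minority vertices as centers and assigns the other vertices by a min-cost flow. Its ratio is $m$ [1, Theorem 5]. The second solves a Minimum $m$-size Star Cover problem on the majority vertices through a tree embedding. Its ratio is $O(\log n)$ [1, Corollary 3].

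An example in [1] shows that the first algorithm can lose a factor of about $m$. That example concerns one particular choice of centers. It leaves open whether a richer flow formulation, a configuration program, or any other compact linear program can do better.

### 1.2 Linear relaxations

We use the standard model for questions of this kind [9–11]. A linear relaxation fixes a polyhedron for the colored vertex set, and the metric determines only the objective function. The dimension, the coefficients, and the meaning of the variables are unrestricted. The size of the relaxation is its number of inequalities.

The model contains the usual fair assignment program [4, 5], the configuration program with one variable per fairlet, and their Sherali–Adams lifts. It does not contain programs whose constraints are built from the metric, such as a dynamic program over a tree embedding. Our results are therefore lower bounds on formulation size and not hardness results for general algorithms.

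### 1.3 Overview of our contribution

We prove the following, where $n$ is the number of vertices.

- For the ratio $1:m$ with $m\ge2$, the fair assignment program has ratio $m$. Every relaxation with ratio at most $(1-\delta)m$ has size at least $\exp(2^{-36}\delta^6n/(m+1)^{20})-2$ (Theorem 2). In particular, polynomial size forces ratio $(1-o(1))m$ for all $2\le m\le n^{1/21}$.
- For a fixed coprime ratio $p_1:p_2$ with $p_1<p_2$, let $s$ be the minimum of $|z_1|+|z_2|$ over integers with $z_1p_1+z_2p_2=1$. The best ratio at subexponential size lies between $sp_2$ and $2sp_2+1$ (Theorem 3).
- For the Minimum $m$-size Star Cover problem with fixed $m\ge2$, every polynomial-size relaxation has ratio $\Omega((n/\log n)^{1/6})$ (Theorem 4).
- The lower bound for $1:m$ also holds for FCOST, the decomposition cost that the median cost is meant to approximate (Corollary 2).

The hard instances have only two locations, and one location holds one majority vertex too many. Every decomposition must then move a vertex, whereas a fractional solution moves only $1/m$ of a minority vertex. We show that no small linear program can certify noticeably more than $1/m$.

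Section 2 gives the definitions. Section 3 proves one lower bound for arbitrary color proportions, and Section 4 derives the results above from it.

### 1.4 Related works

Chierichetti *et al.* [2] proved that optimal fairlet decomposition is NP-hard. Böhm, Fazzone, Leonardi, and Schwiegelshohn [6] proved APX-hardness for three or more balanced colors. Recent algorithmic work includes closest fair clustering with many colors [7] and pairwise fair $k$-median through tree embeddings [8]. We know of no earlier lower bound for $1:m$ fairlets that applies to all linear relaxations.

Yannakakis [9] related formulation size to nonnegative factorizations. Tight ratios for small linear programs are known for Max Cut [10] and Vertex Cover [16], among other problems.

The closest results concern perfect matchings. Rothvoss [12] proved that the matching polytope has exponential extension complexity. Braun and Pokutta [13] extended this, by an information-theoretic argument, to the matrix whose entry for an odd cut and a perfect matching is the number of crossing edges minus a fixed $\gamma\in(0,1)$. Sinha [14] gave further bounds for approximating this polytope. The case $m=2$ of Theorem 4, with a constant ratio, follows from [13].

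We take two ideas from [12, 13]: hiding a small core among many blocks, and bounding a family of cores that pairwise share two elements. The information bound in Lemma 3 is the direct-sum argument of Bar-Yossef, Jayram, Kumar, and Sivakumar [15]. For matchings, a small program cannot certify any positive constant. For fairlets it can certify $1/m$, so the argument has to locate a positive threshold exactly. The new ingredients are the colored gadget of Section 3.1 and the inequality of Lemma 4, whose leading coefficient is sharp.

## 2. DEFINITIONS AND FRAMEWORK

This section defines the problem and the model, and then introduces the hard instances.

### 2.1 The median cost problem

Fix a vector $p=(p_1,\dots,p_C)$ of positive integers with sum $f\ge2$. The vertex set $V$ has size $n$, a multiple of $f$, and its color class $V_j$ has $p_jn/f$ vertices. A *fairlet* is a set with exactly $p_j$ vertices of each color $j$. A *decomposition* is a partition of $V$ into fairlets.

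An instance is a metric $d$ on a finite set $M\supseteq V$ of possible centers. Distinct points may be at distance zero, as happens in the reduction of [3]. The median cost of a decomposition $\mathcal P$ is
$$\mathrm{MCOST}_d(\mathcal P)=\sum_{P\in\mathcal P}\ \min_{\mu\in M}\sum_{v\in P}d(\mu,v),$$
and $\mathrm{OPT}(d)$ is its minimum.

A *centered decomposition* $\sigma$ also names one vertex of each fairlet as its center. We write $\mathrm{COST}_d(\sigma)$ for the total distance from the vertices to their centers. When $C=1$ and $p_1=m$, minimizing $\mathrm{COST}_d$ is the Minimum $m$-size Star Cover problem of [1].

### 2.2 The model

A *linear relaxation* consists of

1. a polyhedron $\Pi$ that does not depend on $d$,
2. a point $x^\sigma\in\Pi$ for every centered decomposition $\sigma$, and
3. an affine function $w_d$ for every metric $d$, such that
$$\mathrm{MCOST}_d(\sigma)\le w_d(x^\sigma)\le \mathrm{COST}_d(\sigma)\quad\text{for all }\sigma.$$

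The last condition admits both programs that encode the centers and programs that charge each fairlet its median cost. The *size* is the number of inequalities describing $\Pi$, and equations are free. The relaxation has *ratio* $\rho$ if $\min_\Pi w_d\ge \mathrm{OPT}(d)/\rho$ for every $d$.

The following lemma is standard [9–11].

**Lemma 1:** Suppose that a relaxation of size $r$ satisfies $\min_\Pi w_d\ge\gamma$ for all $d$ in some family. Then there are nonnegative functions $\lambda_i,g_i$, for $1\le i\le r+1$, such that for all these $d$ and all $\sigma$,
$$w_d(x^\sigma)-\gamma=\sum_{i=1}^{r+1}\lambda_i(d)\,g_i(\sigma).$$

*Proof:* By duality, on $\Pi$ the function $w_d-\gamma$ equals a nonnegative constant plus a nonnegative combination of the slacks of the inequalities. For $i\le r$, let $g_i(\sigma)$ be the $i$-th slack at $x^\sigma$, and let $g_{r+1}=1$. ■

### 2.3 Instances with two locations

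For $U\subseteq V$, let $d_U(u,v)=1$ if exactly one of $u,v$ lies in $U$, and let $d_U(u,v)=0$ otherwise.

These metrics arise from correlation clustering. Let $G_U$ have negative edges between $U$ and $V\setminus U$ and positive edges elsewhere. The reduction of [3] maps each vertex to the indicator vector of its own side. The resulting Hamming distances and median costs are $n$ times those of $d_U$.

Fix an integer vector $b$ with $1\le b_j\le p_j$, and put $|b|=\sum_jb_j$. Let $\mathcal U_b$ be the family of sets $U$ whose vector of color counts lies in $b+\mathbb Zp$. Define
$$\Lambda(b)=\min_{t\in\mathbb Z}\|b-tp\|_1,\qquad \theta=\min_j\frac{b_j}{p_j},\qquad L(b)=\|b-\theta p\|_1=|b|-\theta f.$$
Thus $\Lambda(b)$ is the imbalance that remains after removing whole fairlets, and $L(b)$ is what remains after removing a fraction $\theta$ of a fairlet.

**Lemma 2:** For every $U\in\mathcal U_b$, we have $\mathrm{OPT}(d_U)\ge\Lambda(b)$.

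*Proof:* Take any decomposition with any centers, and suppose that $t$ of its fairlets have their center in $U$. These fairlets contain $tp_j$ vertices of color $j$. Hence at least $\big||U\cap V_j|-tp_j\big|$ vertices of color $j$ are separated from their centers. Summing over $j$ gives the claim. ■

We call a pair $(U,\sigma)$ *simple* if every fairlet of $\sigma$ is contained in $U$, is disjoint from $U$, or meets $U$ in exactly one vertex that is not its center. Fairlets of the last type are *split*.

If a simple pair has $\ell$ split fairlets, then its MCOST and its COST under $d_U$ both equal $\ell$. Every relaxation therefore has $w_{d_U}(x^\sigma)=\ell$.

## 3. A LOWER BOUND FOR NONNEGATIVE FACTORIZATIONS

Throughout this section we assume that there are nonnegative functions $\lambda_i,g_i$ such that
$$\sum_{i=1}^R\lambda_i(U)\,g_i(\sigma)=\varphi(\ell)-\gamma \tag{1}$$
for every simple pair $(U,\sigma)$ with $U\in\mathcal U_b$, where $\ell$ is the number of split fairlets. Here $\gamma>0$, and $\varphi$ is a function with
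$$\ell-\ell^2/n\le\varphi(\ell)\le\ell. \tag{2}$$
For the median cost we take $\varphi(\ell)=\ell$. The extra freedom in (2) is used only in Section 4.4.

We show that $R$ must be exponentially large when $\gamma$ exceeds $L(b)$ by a constant.

### 3.1 Units and the core

For each color $j$, fix a model fairlet with two different distinguished vertices: a *mark* of color $j$ and a center. A copy of it is a *row of kind $j$*.

Take $p_j$ disjoint rows of each kind $j$. Their $f$ marks form a fairlet. The remaining vertices have color counts $(f-1)p$, so they can be divided into $f-1$ further fairlets. Fix one such division, choose centers for these $f$ new fairlets, and call them *columns*. A *unit* is a copy of this structure on $f^2$ vertices. Any family with $p_j$ rows of each kind $j$ can be made into a unit by identifying it with the model.

A unit has four *states* $(\alpha,\beta)\in\{0,1\}^2$.

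- If $\alpha=1$, then $U$ contains its marks and none of its other vertices. If $\alpha=0$, then $U$ avoids the unit.
- If $\beta=1$, then $\sigma$ uses its rows. If $\beta=0$, then $\sigma$ uses its columns.

In state $(1,1)$ all $f$ fairlets are split. In each of the other three states, every fairlet is contained in $U$ or disjoint from it.

Let $K\ge2f$ be an integer, and assume $n\ge2(K+1)f^2$. We form a *template* on $n$ vertices from three parts:

1. a *core* $F$, consisting of $b_j+Kp_j$ rows of each kind $j$;
2. as many *outer units* as fit, say $N$;
3. fewer than $f$ additional centered fairlets, which $U$ always avoids.

The core has at most $(K+1)f^2\le n/2$ vertices, so
$$N+1\ge n/(2f^2). \tag{3}$$

A family $X\subseteq F$ has *level* $t$ if it has $b_j+tp_j$ rows of each kind $j$. A *configuration* $(X,Q)$ consists of a family $X$ of some level and a centered decomposition $Q$ of the core vertices, such that the marks of $X$ form a simple pair with $Q$. We also write $F$ for the decomposition of the core into its rows.

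We extend a configuration to a random pair $(U,\sigma)$ as follows. For each outer unit $h$, choose independent uniform bits $D_h$ and $\xi_h$. Put the unit in state $(\xi_h,0)$ if $D_h=0$, and in state $(0,\xi_h)$ if $D_h=1$. On the core, let $U$ consist of the marks of $X$ and let $\sigma$ be $Q$. Finally, map the template to $V$ by an independent, uniformly random color-preserving bijection $T$.

The resulting pair is simple and has $U\in\mathcal U_b$. All of its split fairlets lie in the core.

Given $T$ and $D=(D_1,\dots,D_N)$, the set $U$ and the decomposition $\sigma$ depend on disjoint sets of bits, so they are independent. For each triple $\omega=(T,D,i)$, define
$$A(X)=\mathbb E[\lambda_i(U)\mid T,D],\qquad B(Q)=\mathbb E[g_i(\sigma)\mid T,D].$$
We suppress $\omega$ from the notation, and we write $\int$ for the operation $\mathbb E_{T,D}\sum_i$. By (1), a configuration with $\ell$ split fairlets satisfies
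$$\int A(X)B(Q)=\varphi(\ell)-\gamma. \tag{4}$$

### 3.2 Changing one unit

The next lemma says that a short factorization barely notices a change to one unit, provided that the change splits no fairlet. Put
$$\varepsilon=4\sqrt{\frac{\ln R}{N+1}}.$$

**Lemma 3:** Let $Z$ be a unit made from rows of $F$. Let $(X,Q)$ and $(X',Q')$ be configurations that agree outside $Z$ and have at most $2f$ split fairlets. Suppose that $Z$ is in state $(0,0)$ in the first, and in state $(1,0)$ or $(0,1)$ in the second. Then
$$\int\big|A(X)B(Q)-A(X')B(Q')\big|\le2f\varepsilon.$$

*Proof:* The two configurations have the same number $\ell$ of split fairlets. Let $S=\varphi(\ell)-\gamma$, so that $0\le S\le2f$. If $S=0$, both products vanish by (4). Assume that $S>0$.

Keep the rest of the core fixed, and treat $Z$ as an additional outer unit with its own uniform bits $D_0,\xi_0$. Every resulting pair $(U,\sigma)$ is simple and has $\ell$ split fairlets. By (1), we may draw an index $J$ with
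$$\Pr[J=i\mid T,D_0,\dots,D_N,\xi_0,\dots,\xi_N]=\lambda_i(U)g_i(\sigma)/S.$$

We measure mutual information in nats. The bits $\xi_h$ are independent given $T,D_0,D$, so
$$\sum_{h=0}^NI(\xi_h;J\mid T,D_0,D)\le I(\xi_0,\dots,\xi_N;J\mid T,D_0,D)\le\ln R.$$

All terms of the sum are equal. To see this, compose $T$ with the permutation of the template that exchanges two of the $N+1$ units, and exchange their bits as well. This preserves the joint distribution and leaves $(U,\sigma)$ unchanged. Each term is therefore at most $\ln R/(N+1)$.

Now condition on the value of $D_0$ for which $\xi_0=1$ gives the configuration $(X',Q')$. This event has probability $1/2$, so under it the information about $\xi_0$ is at most $2\ln R/(N+1)$.

Under the same conditioning, let $\nu_0$ and $\nu_1$ be the distributions of $(T,D,J)$ given $\xi_0=0$ and $\xi_0=1$. Since $\xi_0$ is independent of $(T,D)$, the information equals the average of the Kullback–Leibler divergences of $\nu_0$ and $\nu_1$ from $(\nu_0+\nu_1)/2$. By Pinsker's inequality, this average is at least $\|\nu_0-\nu_1\|_1^2/8$. Hence $\|\nu_0-\nu_1\|_1\le\varepsilon$.

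Finally, $\nu_0(T,D,i)=\Pr[T,D]\,A(X)B(Q)/S$, and the same formula holds for $\nu_1$ with $(X',Q')$. The integral in the statement thus equals $S\|\nu_0-\nu_1\|_1\le2f\varepsilon$. ■

### 3.3 Comparing three levels

Let
$$S_t=\varphi(|b|+tf)-\gamma,\qquad \kappa=1+1/\theta.$$
Since $\theta\ge1/f$, we have $\kappa\le2f$. The following inequality is the main step of the proof.

**Lemma 4:** $S_1\le\kappa S_0+32f^3/K+4K^2\varepsilon$.

*Proof:* Put $W(X)=A(X)B(F)$. By (4), $\int W(X)=S_t$ whenever $X$ has level $t$.

Let $H$ and $H^*$ be independent, uniformly random families of level 1. Let $H'$ be a uniformly random subfamily of $H$ of level 0. In this proof, $\mathbb E$ and $\Pr$ refer to these three families.

*Step 1: two error terms.* We use the following inequality for nonnegative reals, which holds because $v\le|v-v'|+v'$:
$$\min\{u,u'\}\,v\le u|v-v'|+u'v'. \tag{5}$$

For each $H$, divide $F\setminus H$ into $K-1$ units in a fixed way. Let $Q_H$ be obtained from $F$ by switching all of these units to columns, and define
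$$\Delta_0=A(H)\,|B(F)-B(Q_H)|+|A(H)-A(F)|\,B(Q_H).$$
We can pass from $(H,F)$ to $(H,Q_H)$ by switching one unit at a time. We can then pass to $(F,Q_H)$ by adding the marks of one unit at a time. In every configuration along the way, the split fairlets are the $|b|+f\le2f$ rows of $H$. Lemma 3 applies to each of the $2(K-1)$ steps. Together with (5), this gives
$$\int\Delta_0\le4Kf\varepsilon,\qquad \min\{W(H),\,|W(H)-W(F)|\}\le\Delta_0. \tag{6}$$

For each pair $H'\subset H$, make $H\setminus H'$ into a unit in a fixed way. Let $Q_{H,H'}$ be obtained from $F$ by switching this unit to columns. Call the triple $(H,H',H^*)$ *compatible* if $H\cap H^*\subseteq H'$. For a compatible triple, define
$$\Delta_1=A(H^*)\,|B(F)-B(Q_{H,H'})|+|A(H)-A(H')|\,B(Q_{H,H'}),$$
and put $\Delta_1=0$ otherwise.

In a compatible triple, $H^*$ avoids the unit $H\setminus H'$. The first term therefore compares the states $(0,1)$ and $(0,0)$ of this unit, and the second compares $(1,0)$ and $(0,0)$. Lemma 3 and (5) give, for compatible triples,
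$$\int\Delta_1\le4f\varepsilon,\qquad \min\{W(H^*),\,|W(H)-W(H')|\}\le\Delta_1. \tag{7}$$

*Step 2: an inequality for each $\omega$.* Put $\pi=16f^2/K^2$. We claim that, for every $\omega$,
$$\mathbb E\,W(H)\le\kappa\,\mathbb E\,W(H')+\pi W(F)+\mathbb E\,\Delta_0+\frac{4\kappa}{\pi}\,\mathbb E\,\Delta_1. \tag{8}$$

Call a family $H$ of level 1 *active* if $W(H)\ge W(F)/2$, and put $\overline W(H)=\min\{W(H),W(F)\}$. The second part of (6) implies that $W(H)\le\overline W(H)+\Delta_0$ for every $H$. It also implies that $W(H)\le\Delta_0$ when $H$ is not active.

If $\Pr[H\text{ is active}]\le\pi$, these two bounds give $\mathbb E\,W(H)\le\pi W(F)+\mathbb E\,\Delta_0$, and (8) follows.

Suppose instead that this probability exceeds $\pi$, and fix any $H$. A given row of kind $j$ lies in $H^*$ with probability $(b_j+p_j)/(b_j+Kp_j)\le2/K$. The events for two different rows are independent or negatively correlated. Since $|H|\le2f$,
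$$\Pr\big[\,|H\cap H^*|\ge2\,\big]\le\binom{2f}{2}\frac4{K^2}\le\frac\pi2.$$
So, with probability at least $\pi/2$, the family $H^*$ is active and shares at most one row with $H$.

Fix such an $H^*$. A given row of $H$ of kind $j$ lies in $H'$ with probability $b_j/(b_j+p_j)\ge1/\kappa$. The triple is therefore compatible with probability at least $1/\kappa$ over $H'$. When it is compatible, (7) and the fact that $H^*$ is active give
$$\overline W(H)-W(H')\le\min\{W(F),\,|W(H)-W(H')|\}\le2\Delta_1.$$
As $W$ is nonnegative, it follows that
$$\overline W(H)\le\kappa\,\mathbb E_{H'}W(H')+2\kappa\,\mathbb E_{H'}\Delta_1.$$

Average this inequality over the families $H^*$ just described. They have total probability at least $\pi/2$, so the last term becomes at most $(4\kappa/\pi)\,\mathbb E_{H',H^*}\Delta_1$. Averaging over $H$ and using $W(H)\le\overline W(H)+\Delta_0$ proves (8).

*Step 3: integration.* Applying $\int$ to (8), and using the first parts of (6) and (7), we get
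$$S_1\le\kappa S_0+\pi S_K+4Kf\varepsilon+\frac{16\kappa f}{\pi}\,\varepsilon.$$
Since $S_K\le2Kf$, we have $\pi S_K\le32f^3/K$. Since $K\ge2f$ and $\kappa\le2f$, each of the last two terms is at most $2K^2\varepsilon$. ■

### 3.4 The lower bound

We now choose $K$.

**Theorem 1:** Let $0<\eta\le1$. If (1) and (2) hold with $\gamma\ge L(b)+\eta$, then
$$R\ge\exp\!\left(2^{-36}\eta^6n/f^{14}\right)-1.$$

*Proof:* Let $K=\lceil66f^3/\eta\rceil$, so that $K\le67f^3/\eta$. If $n<2(K+1)f^2$, the claimed bound is less than 1 and holds trivially. Otherwise the construction of Section 3.1 applies.

By (2), we have $S_0\le|b|-\gamma$ and $S_1\ge|b|+f-\gamma-4f^2/n$. Since $\theta\le1$,
$$S_1-\kappa S_0\ \ge\ f-\frac{|b|-\gamma}{\theta}-\frac{4f^2}{n}\ =\ \frac{\gamma-L(b)}{\theta}-\frac{4f^2}{n}\ \ge\ \eta-\frac2K.$$
Lemma 4 now gives
$$\eta\le33f^3/K+4K^2\varepsilon\le\eta/2+4K^2\varepsilon,$$
so $\varepsilon\ge\eta/(8K^2)$. From the definition of $\varepsilon$ and (3),
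$$\ln R\ge\frac{(N+1)\eta^2}{1024K^4}\ge\frac{\eta^6n}{2048\cdot67^4f^{14}}\ge\frac{\eta^6n}{2^{36}f^{14}}.\qquad■$$

Combining Lemmas 1 and 2 with Theorem 1, for $\varphi(\ell)=\ell$ and $\gamma=\Lambda(b)/\rho$, gives the form that we will use.

**Corollary 1:** Let $0<\eta\le1$ and $\Lambda(b)/\rho\ge L(b)+\eta$. Every linear relaxation that has ratio $\rho$ on the metrics $d_U$, $U\in\mathcal U_b$, has size at least $\exp(2^{-36}\eta^6n/f^{14})-2$.

## 4. PROPORTIONAL FAIRNESS

This section applies Corollary 1 and compares it with the *fair assignment program* [4, 5]. That program minimizes $\sum_{v,\mu}d(v,\mu)x_{v\mu}$ subject to
$$x\ge0,\qquad\sum_{\mu\in M}x_{v\mu}=1\ \ (v\in V),\qquad\sum_{v\in V_j}x_{v\mu}=p_jy_\mu\ \ (\mu\in M,\ 1\le j\le C).$$
It is a linear relaxation of size $n|M|$, and its value is at most $\mathrm{OPT}(d)$. Fix an optimal solution $(x,y)$. Let $\mathrm{LP}$ be its value, and let $\mathrm{LP}_j$ be the part paid by color $j$.

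For a vector $z\in\mathbb R^M$ with sum zero, let $\|z\|$ be the minimum cost of a flow with supplies $z$ under the costs $d$. This is a seminorm. If $a_j$ is the indicator vector of $V_j$, then $\|a_j-p_jy\|\le \mathrm{LP}_j$.

Conversely, let $y'\ge0$ be an integer vector with sum $n/f$. Integral optimal transportation plans send $p_jy'_\mu$ vertices of color $j$ to each $\mu$, and these vertices can be grouped into fairlets. Thus
$$\mathrm{OPT}(d)\le\sum_j\|a_j-p_jy'\|. \tag{9}$$

### 4.1 When the ratio is $1:m$

We state the result for a slightly wider class of proportions. The upper bound is the argument of [1, Theorem 5], applied to a fractional solution.

**Theorem 2:** Let $p=(1,p_2,\dots,p_C)$, where $C\ge2$ and $\gcd(p_2,\dots,p_C)\ge2$. The fair assignment program has ratio $f-1$. For $0<\delta<1$, every linear relaxation with ratio $(1-\delta)(f-1)$ has size at least
$$\exp\!\left(2^{-36}\delta^6n/f^{20}\right)-2.$$
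In particular, this holds for the ratio $1:m$ with $m\ge2$, where $f-1=m$.

*Proof:* For the upper bound, take $y'=a_1$ in (9). This gives
$$\mathrm{OPT}(d)\le\sum_{j\ge2}\left(\mathrm{LP}_j+p_j\,\mathrm{LP}_1\right)\le(f-1)\,\mathrm{LP}.$$

For the lower bound, let $q=\gcd(p_2,\dots,p_C)$. Put $b_1=1$ and $b_j=p_j-p_j/q$ for $j\ge2$. Then $\theta=1-1/q$ and $L(b)=1/q$.

For every integer $t$ and every $j\ge2$, we have $|b_j-tp_j|\ge p_j/q$. Hence $\Lambda(b)\ge(f-1)/q$. For $\rho=(1-\delta)(f-1)$, we obtain
$$\frac{\Lambda(b)}\rho\ge\frac1{(1-\delta)q}\ge L(b)+\frac\delta f.$$
Apply Corollary 1 with $\eta=\delta/f$. ■

If $2\le m\le n^{1/21}$, taking $\delta=n^{-1/200}$ shows that polynomial size forces ratio $(1-o(1))m$. When $m/\log n\to\infty$ in this range, no polynomial-size relaxation can certify the $O(\log n)$ guarantee of [1, Corollary 3].

The exponent is also of the right order in $n$. Take $M=V$, and consider the acyclic graph on the subsets of $V$ in which each arc adds one centered fairlet. Unit flows from $\emptyset$ to $V$ give an exact formulation of size $2^{O(n)}$. So, for fixed $m$, size $n^2$ suffices for ratio $m$, while every smaller constant ratio $\rho\ge1$ needs size $2^{\Theta(n)}$.

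### 4.2 When the ratio is $p_1:p_2$

For a general ratio of two colors, the answer depends on arithmetic as well as on the fairlet size. Let
$$s=\min\{|z_1|+|z_2|:\ z_1,z_2\in\mathbb Z,\ z_1p_1+z_2p_2=1\}.$$

**Theorem 3:** Let $p_1<p_2$ be coprime. The fair assignment program has ratio $2sp_2+1$. For $0<\delta<1$, every linear relaxation with ratio $(1-\delta)sp_2$ has size at least $\exp(2^{-36}\delta^6n/f^{20})-2$.

*Proof:* We begin with the lower bound. Choose integers with $p_2b_1-p_1b_2=1$ and $1\le b_1\le p_1$. Then $1\le b_2<p_2$ and $\theta=b_2/p_2$, so
$$L(b)=b_1-p_1b_2/p_2=1/p_2.$$
Every vector $b-tp$ satisfies the same linear equation as $b$, and hence $\Lambda(b)\ge s$. Corollary 1 applies with $\eta=\delta/f$.

For the upper bound, let $z_1,z_2$ attain $s$. We have $|z_2|\le|z_1|$, since otherwise $|z_2|p_2-|z_1|p_1\ge p_2>1$. Define
$$y'=z_1a_1+z_2a_2,\qquad e=p_2a_1-p_1a_2.$$
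The vector $y'$ is integral and has sum $n/f$, but it may have negative entries. Direct calculation gives
$$a_1-p_1y'=z_2e,\qquad a_2-p_2y'=-z_1e.$$
Writing $e$ and $y'-y$ as combinations of $a_1-p_1y$ and $a_2-p_2y$ gives
$$\|e\|\le p_2\,\mathrm{LP},\qquad\|y'-y\|\le|z_1|\,\mathrm{LP}.$$

Finding a nonnegative vector with the same sum that is nearest to $y'$ is a min-cost flow problem with integral supplies. The vector $y$ is feasible for it. So there is an integral $y''\ge0$ with $\|y''-y'\|\le|z_1|\,\mathrm{LP}$. Applying (9) to $y''$, we get
$$\mathrm{OPT}(d)\le s\|e\|+f\|y''-y'\|\le(sp_2+f|z_1|)\,\mathrm{LP}.$$
Finally, $p_1|z_1|\le p_2|z_2|+1$ implies $f|z_1|\le sp_2+1$. ■

For example, the ratio $m:(m+1)$ with $m\ge2$ has $s=2$, and the best ratio at subexponential size is $\Theta(m)$. The ratio $2:m$ with $m\ge3$ odd has $s=(m+1)/2$, and the best ratio is $\Theta(m^2)$.

### 4.3 The star cover problem

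The second algorithm of [1] sets the minority vertices aside and covers the majority vertices by stars. For linear relaxations this subproblem is harder than the original problem. We define its ratio with respect to the minimum of $\mathrm{COST}_d$.

**Theorem 4:** For $m\ge2$ and $\rho\ge1$, every linear relaxation of the Minimum $m$-size Star Cover problem with ratio $\rho$ has size at least
$$\exp\!\left(2^{-36}n/(\rho^6m^{14})\right)-2.$$

*Proof:* Take $C=1$, $p=(m)$, and $b=(1)$. Then $L(b)=0$ and $\Lambda(b)=1$. The minimum of $\mathrm{COST}_d$ is at least $\mathrm{OPT}(d)$, so Corollary 1 applies with $\eta=1/\rho$. ■

For fixed $m$, polynomial size therefore forces $\rho=\Omega((n/\log n)^{1/6})$.

### 4.4 Application to the fairlet cost of correlation clustering

In [1, 3] the median cost is a proxy for another cost, defined on a complete signed graph $G$. The cost $\mathrm{FCOST}_G(\mathcal P)$ counts the negative edges inside fairlets and, for each unordered pair of fairlets, the edges between them that have the minority sign.

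One might hope to avoid Theorem 2 by relaxing this cost directly. Such a relaxation has a polyhedron that does not depend on $G$, a point $x^{\mathcal P}$ in it for each decomposition, and affine objectives with $w_G(x^{\mathcal P})=\mathrm{FCOST}_G(\mathcal P)$. Size and ratio are defined as before.

**Corollary 2:** For the ratio $1:m$ with $m\ge2$ and for $0<\delta<1$, every linear relaxation of FCOST with ratio $(1-\delta)m$ has size at least $\exp(2^{-36}\delta^6n/(m+1)^{20})-2$.

*Proof:* Let $b=(1,m-1)$, so that $L(b)=1/m$. We use the graphs $G_U$ with $U\in\mathcal U_b$.

By Lemma 2, every decomposition has a fairlet that meets both $U$ and its complement. This fairlet contains at least $f-1$ negative edges. Each outside vertex has both a positive and a negative edge to it, so each other fairlet has at least $f$ edges of each sign to it. The optimum is therefore at least $(f-1)+(n-f)=n-1$.

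Now take a simple pair with $\ell$ split fairlets. Each split fairlet contains $f-1$ negative edges. A split and an unsplit fairlet contribute $f$, two split fairlets contribute $2(f-1)$, and two unsplit fairlets contribute nothing. The total is
$$\ell(f-1)+\ell(n/f-\ell)f+\ell(\ell-1)(f-1)=\ell(n-\ell).$$

Divide the objective by $n-1$ and apply the argument of Lemma 1. This gives (1) with
$$\varphi(\ell)=\frac{\ell(n-\ell)}{n-1},\qquad\gamma=\frac1{(1-\delta)m}.$$
The function $\varphi$ satisfies (2), and $\gamma\ge L(b)+\delta/f$. Theorem 1 completes the proof. ■

## 5. CONCLUSIONS

For fixed $m\ge2$, the factor $m$ of the min-cost flow algorithm is exactly the best ratio that a linear relaxation of subexponential size, with constraints independent of the metric, can achieve for $1:m$ fairlet decomposition. The same method determines the best such ratio for all fixed two-color proportions up to a factor of about two, and it rules out constant ratios for star covers.

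These bounds concern the decomposition step. They do not give a lower bound for fair correlation clustering itself, and they do not cover semidefinite programs. We leave open whether a polynomial-size semidefinite relaxation can beat $m$, and what the exact ratio is in Theorem 3 when $p_1\ge2$.
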